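# How many rounds does best-subset selection need? A sharp boundary for limited-memory algorithms that scan the predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splicing and related algorithms for best-subset selection repeatedly scan all $p$ predictors and keep a few. We determine which sparse eigenvalue bounds allow any such algorithm to succeed. For normalized designs, known sparsity $s\ge2$, and eigenvalue bounds of order $S\ge 2s$, an explicit curve separates two regimes. On one side, the number of scans times the memory must be at least of order $p/(s^2\log p)$ in the worst case, even without noise. On the other side, $O(s)$ scans recover the true subset with high probability under sub-Gaussian noise and a minimum signal condition. The memory used is independent of $p$ but exponential in $s\log S$. For $S=2s$, the critical condition number is $4+2\sqrt2$, and the critical isometry constant tends to $3/4$ as $s$ grows. We also show that limited-memory algorithms need logarithmically many scans on some nearly orthogonal designs.

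best-subset selection | splicing | lower bound | sparse Riesz condition

Best-subset selection is NP-hard (2), yet active-set algorithms often solve it after a few scans of the predictors. Consider the linear model

$$\boldsymbol y=\boldsymbol X\boldsymbol\beta^*+\boldsymbol\epsilon, \tag{1}$$

where $\boldsymbol X\in\mathbb R^{n\times p}$ has centered columns of norm $\sqrt n$, and $\boldsymbol\beta^*$ has support $\mathcal A^*$ of size $s$. The design satisfies the sparse Riesz condition $\mathrm{SRC}\{S,c_-,c_+\}$ (3) if the eigenvalues of $\boldsymbol X_{\mathcal A}^\top\boldsymbol X_{\mathcal A}/n$ lie in $[c_-,c_+]$ whenever $|\mathcal A|\le S$. We call $\kappa=c_+/c_-$ the condition number. When $c_\pm=1\pm\delta$, we call $\delta$ the isometry constant.

Zhu et al. (1) introduced the splicing algorithm ABESS. They showed that it finds $\mathcal A^*$ in logarithmically many iterations, each with cost linear in $p$. Their design condition holds for $S=2s$ and $\delta\le0.1877$, whereas identifiability needs only $\delta<1$. We ask how much of this gap any algorithm of the same kind can close, and whether it can use fewer iterations.

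Most existing answers concern one algorithm at a time. A later analysis of splicing requires $\kappa\le1.49$ at order $3s$ (4). Orthogonal matching pursuit with replacement works for $\delta<0.499$ at order $2s$ (5). Basis pursuit works for $\delta<1/\sqrt2$, which is sharp for that method when columns need not be normalized (6, 7).

There are also examples on which several greedy rules need order $\kappa s$ variables (8, 9). Lin et al. (10) extend this barrier, up to an arbitrarily small power of $\kappa$, to all polynomial-time algorithms under a small-set expansion hypothesis. Their result concerns large $\kappa$ and gives no threshold constant. Memory lower bounds are known when observations arrive in a stream (11), and for one-pass selection with a general set function (12).

In this paper, we treat all algorithms that scan the predictors with limited memory, and we use no complexity hypothesis. We make three contributions. First, we construct a one-parameter family of designs on which such algorithms need a number of scans nearly linear in $p$. Second, we show that this family is the only obstruction: if the SRC excludes it, a branching algorithm succeeds with scans and memory independent of $p$. Third, we show that the logarithmic iteration count of ref. 1 has the optimal order.

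Throughout, $\|\cdot\|$ is the Euclidean norm and $b^*=\min_{j\in\mathcal A^*}(\beta_j^*)^2$. We write $\boldsymbol U=\boldsymbol X/\sqrt n$, with unit columns $\boldsymbol x_j$, and $\bar{\boldsymbol y}=\boldsymbol y/\sqrt n$. The letters $c$ and $C$ denote positive absolute constants.

> **Significance.** Guarantees for active-set methods restrict the correlation among predictors. We locate the limit to which sparse eigenvalue restrictions can be relaxed while the number of scans and the memory stay independent of the dimension.

## Method

**Scanning Algorithms.** A *scanning algorithm with $T$ rounds and memory $m$* reads the columns of $\boldsymbol X$ in order, $T$ times. Between consecutive reads, it retains a list of at most $m$ columns with their indices, and at most $m\log_2p$ further bits. It always has access to $\boldsymbol y$, a random seed, and the current round and position. Its computation is unrestricted, so any function of $\boldsymbol y$ and the stored columns is available exactly. We assume $T\ge1$ and $m\ge s$.

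One splicing iteration is one round. The active columns determine the residual, a scan collects the columns with the largest forward sacrifices, and every exchange is evaluated from stored columns. Thus splicing at size $s$ has memory $2s$, and ABESS with maximum support size $s_{\max}$ has memory $3s_{\max}$. Forward stepwise regression, hard thresholding pursuit, and single-swap local search also fit the definition.

**The Hidden-Block Design.** Fix $0<\rho<1$ and consider unit vectors

$$\boldsymbol z_j=\sqrt\rho\,\boldsymbol e_0+\sqrt{1-\rho}\,\boldsymbol g_j. \tag{2}$$

The vectors $\boldsymbol e_0,\boldsymbol g_1,\ldots,\boldsymbol g_p$ are orthonormal, with one exception. Within a hidden block of $s$ indices, the $\boldsymbol g_j$ have pairwise inner products $-1/(s-1)$, so they sum to zero.

The signal is the sum of the block's columns, which equals $s\sqrt\rho\,\boldsymbol e_0$. A true variable and a false variable have the same correlation with the signal and with every other false variable. Sacrifices therefore cannot distinguish them until a true variable is already active.

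The sparse eigenvalues of order $S\ge2s$ lie between

$$\ell(\rho)=\frac{\lambda-\sqrt{\lambda^2-4s\rho(1-\rho)}}2
\quad\text{and}\quad
u(\rho)=\max\Big\{\lambda,\frac{s(1-\rho)}{s-1}\Big\}, \tag{3}$$

where $\lambda=1+(S-1)\rho$ (Lemma A1). Define the *hard region*

$$\mathcal H=\{(c_-,c_+):\ 0<c_-\le\ell(\rho)\text{ and }u(\rho)\le c_+\text{ for some }\rho\in[0,1]\}.$$

**Branching Search.** Outside $\mathcal H$, we build a short list that contains a missing true variable and branch on its members. Tree search over residual correlations appears in multipath matching pursuit (14). Our lists come from a Blackwell-type averaging iteration (15).

Given a margin $0<\gamma<1$, put

$$\eta=\gamma\sqrt{c_-}/3,\qquad k=\lceil S/\eta\rceil,\qquad R=\lceil16c_+/\eta^2\rceil.$$

Let $I$ be the least integer with $(1-\eta)^{-I/2}\ge2s\sqrt{c_+}/c_-$. Ties are broken by index, and $\operatorname{sign}(0)=1$. If $p<k+s$, Algorithm 1 simply returns all variables outside $\mathcal A$.

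**Algorithm 1: Candidates($\mathcal A$).**

1. Let $\boldsymbol P$ project onto the orthogonal complement of the columns in $\mathcal A$. Compute $g=\max_j|\boldsymbol x_j^\top\boldsymbol P\bar{\boldsymbol y}|$.
2. For each $L\in\{g(1-\eta)^{-a/2}/(2\sqrt{c_+}):a=0,\ldots,I\}$, set $\boldsymbol r_1=0$. For $i=1,\ldots,R$:
   - Let $\mathcal J_i$ be the $k$ indices outside $\mathcal A$ with the largest $|\boldsymbol x_j^\top\boldsymbol r_i|$.
   - Set $\boldsymbol\mu_i=k^{-1}\sum_{j\in\mathcal J_i}\operatorname{sign}(\boldsymbol x_j^\top\boldsymbol r_i)\boldsymbol x_j$.
   - Set $\boldsymbol r_{i+1}=\boldsymbol r_i+\boldsymbol P(\bar{\boldsymbol y}-L\boldsymbol\mu_i)$.
3. Output the union of the sets $\mathcal J_i$ over all $i$ and $L$.

**Algorithm 2: Branching search.**

1. Start with the empty set as the root.
2. Give each node $\mathcal A$ of size less than $s$ the children $\mathcal A\cup\{j\}$, for $j\in\mathrm{Candidates}(\mathcal A)$.
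3. Output the node of size $s$ with the smallest residual sum of squares.

## Theoretical Results

All proofs are in the Appendix.

**Conditions.** We always assume $s\ge2$, $S\ge2s$, and $p\ge2S$. The results use the following conditions, where $0<\gamma<1$.

1. The errors are independent with mean zero, and $P(|\epsilon_i|\ge x)\le2\exp(-x^2/\sigma^2)$ for all $x\ge0$.
2. The design has centered columns of norm $\sqrt n$ and satisfies $\mathrm{SRC}\{S,c_-,c_+\}$.
3. $((1+\gamma)c_-,\ c_+/(1+\gamma))\in\mathcal H$.
4. $((1-\gamma)c_-,\ (1+\gamma)c_+)\notin\mathcal H$.
5. $b^*\ge K_0\sigma^2\log p/n$, for a sufficiently large $K_0$ depending only on $\gamma$ and $c_-$.

*Remark 1:* By compactness of $[0,1]$, the region $\mathcal H$ is closed in $(0,\infty)^2$. Every pair off its boundary therefore satisfies condition 3 or condition 4 for some $\gamma$.

*Remark 2:* Condition 5 is weaker than the signal condition of ref. 1 by a factor of $s\log\log n$.

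**Computational Theory.** Inside the hard region, it is expensive to find even one true variable.

**Theorem 1.** *Suppose condition 3 holds and $n\ge C\gamma^{-2}S\log p$. For every $b>0$, there is a finite family of pairs $(\boldsymbol X,\boldsymbol\beta^*)$ satisfying condition 2, each with $s$ nonzero coefficients in $[b,2b]$, with the following property.*

*Fix any error distribution, possibly $\boldsymbol\epsilon=0$. Suppose that on every pair in the family, a scanning algorithm outputs at most $m$ variables that include a member of $\mathcal A^*$ with probability at least $2/3$. Then*

$$Tm\ge\frac{cp}{s^2\log p}.$$

*Remark 3:* Without noise, any fit using at most $S-s$ false variables and no true ones has residual sum of squares at least $nc_-\|\boldsymbol\beta^*\|^2$. So for $m\ge S-s$, Theorem 1 also applies to algorithms that only seek a better fit than this with $S-s$ variables. By Corollary 1 below, a condition number of $4S/s$ suffices. This is an unconditional counterpart, for scanning algorithms, of the barrier in refs. 9 and 10.

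The next theorem concerns nearly orthogonal designs.

**Theorem 2.** *Let $d\ge10$ and $h\ge3$ be integers. Put $\delta=3/\sqrt d$ and $s=1+d+\cdots+d^{h-1}$, and let $n\ge CdS\log p$. For every $b>0$, there is a finite family of pairs $(\boldsymbol X,\boldsymbol\beta^*)$ satisfying condition 2 with $c_\pm=1\pm\delta$, each with $s$ nonzero coefficients in $[b,2b]$, with the following property.*

*For any error distribution, a scanning algorithm with $m\le cp/(sh^4\log p)$ that recovers $\mathcal A^*$ with probability at least $2/3$ on every pair needs*

$$T\ge h-1=\left\lfloor\frac{\log s}{\log(9/\delta^2)}\right\rfloor.$$

*Remark 4:* For small $\delta$ and no noise, the iteration bound in theorem 3 of ref. 1 is at most $\log(Cs)/\log(c/\delta^2)$ on these instances. The ratio of this quantity to our lower bound tends to one as $s\to\infty$ and then $\delta\to0$.

**Statistical Theory.** Outside the hard region, Algorithm 1 extends every correct partial model.

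**Lemma 1.** *Suppose conditions 1, 2, 4, and 5 hold. With probability at least $1-1/p$, the set $\mathcal A^*$ is the unique best subset of size $s$, and $\mathrm{Candidates}(\mathcal A)$ meets $\mathcal A^*\setminus\mathcal A$ for every $\mathcal A\subsetneq\mathcal A^*$.*

**Theorem 3.** *Under the same conditions, Algorithm 2 outputs $\mathcal A^*$ with probability at least $1-1/p$. For a constant $K$ depending only on $\gamma,c_-,c_+$, it can be run with either*

- *$T\le Ks$ and $m\le(KS\log s)^s$, or*
- *$T\le(KS\log s)^s$ and $m\le KsS\log s$.*

*It needs at most $(KS\log s)^s\,np$ arithmetic operations.*

The boundary is explicit in the two usual parameterizations.

**Corollary 1 (Critical Constants).** *Put $t=S/s$ and*

$$\kappa^*=2t+2\sqrt{t^2-t},\qquad \delta^*=\frac34-\frac{s-2}{4(8s^2-9s+2)}.$$

1. *If $c_+/c_-<\kappa^*$, condition 4 holds for some $\gamma$. For every $\kappa>\kappa^*$, some pair with $c_+/c_-\le\kappa$ satisfies condition 3.*
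2. *Let $S=2s$ and $c_\pm=1\pm\delta$, with $0<\delta<1$. Condition 4 holds for some $\gamma$ if $\delta<\delta^*$. Condition 3 holds for some $\gamma$ if $\delta>\delta^*$.*

## Comparison

**Table 1. Isometry constants at order $2s$**

| Method | Range | Conclusion |
|---|---|---|
| Splicing (1) | $\delta\le0.1877$ | Polynomial-time recovery |
| Matching pursuit with replacement (5) | $\delta<0.499$ | Polynomial-time recovery |
| Basis pursuit (6) | $\delta<0.7071$ | Polynomial-time recovery |
| Algorithm 2 | $\delta<\delta^*\in[0.74,0.75]$ | $T$ and $m$ independent of $p$ |
| Every scanning algorithm | $\delta>\delta^*$ | $Tm\ge cp/(s^2\log p)$ in the worst case |

Cai and Zhang (6) show that basis pursuit recovers noiseless signals when the isometry constant of order $ts$ is below $\sqrt{1-1/t}$. After rescaling the design, this condition reads

$$\kappa<\kappa^*-1.$$

The dual of basis pursuit is a linear program with $n$ variables, which can be solved with rounds and memory polynomial in $n$ and $\log p$ (16). When $p$ is superpolynomial in $n$, Theorem 1 shows that no algorithm with such resources can raise this condition number by more than one.

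## Summary

We identified the sparse eigenvalue bounds under which best-subset selection is possible with rounds and memory independent of $p$. The constant $0.1877$ of ref. 1 cannot be raised beyond $3/4$ by any such algorithm, and its logarithmic iteration count has the optimal order.

The results have three limitations. The boundary of $\mathcal H$ itself is not settled. The lower bounds concern scans and memory, and they do not exclude polynomial-time algorithms that store the whole design. Finally, our resource bounds for Algorithm 2 are $p^{o(1)}$ only when $s\log S=o(\log p)$. The largest condition number allowing resources polynomial in $n$ and $\log p$ lies in $[\kappa^*-1,\kappa^*]$ for noiseless data, and we have not determined it.

## Appendix: Proofs

### A. Two lemmas on designs

**Lemma A1.** *The Gram matrix of any set of at most $S$ vectors in Eq. 2 has its eigenvalues in $[\ell(\rho),u(\rho)]$.*

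*Proof.* It suffices to take exactly $S$ vectors, of which $j$ are in the block. Write $\varphi=1-\rho$ and $\ell=\ell(\rho)$.

Coefficient vectors supported on the block part and summing to zero have eigenvalue $\varphi s/(s-1)$. Those supported on the other part and summing to zero have eigenvalue $\varphi$. On the span of the two normalized indicator vectors, the quadratic form is

$$Q_j(a,b)=\rho\big(a\sqrt j+b\sqrt{S-j}\big)^2+\varphi\Big(\frac{s-j}{s-1}a^2+b^2\Big),$$

with $a=0$ if $j=0$. By Cauchy–Schwarz, $Q_j\le\lambda(a^2+b^2)$. This proves the upper bound.

The form $Q_s$ has trace $\lambda$ and determinant $s\rho\varphi$, so its smaller eigenvalue is $\ell$. Evaluating it at $(\sqrt{S-s},-\sqrt s)$ gives $\ell\le\varphi s/S\le\varphi/2$. It remains to show that $Q_j\ge\ell(a^2+b^2)$. This is clear if $a=0$. Otherwise, use

$$\min_b\{Q_j(1,b)-\ell(1+b^2)\}=\frac{j}{1/\rho+(S-j)/(\varphi-\ell)}+\varphi\frac{s-j}{s-1}-\ell.$$

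The minimum is zero at $j=s$, so $1/\rho+(S-s)/(\varphi-\ell)=s/\ell$. Put $x=(s-j)/s$. Since $\varphi-\ell\ge\ell$, the first term is at least $\ell(1-x)/(1+x)\ge\ell(1-2x)$. The second is at least $2\ell x$. The minimum is therefore nonnegative. ∎

**Lemma A2.** *Let $\mathcal V$ be a family of at most $p^3$ unit vectors, let $0<\gamma<1$, and let $n\ge C\gamma^{-2}S\log p$. There is a linear map $\Phi$ into the centered vectors of $\mathbb R^n$ such that $\|\boldsymbol v\|^2\le\|\Phi\boldsymbol v\|^2\le(1+\gamma)\|\boldsymbol v\|^2$ on the span of any $S$ members of $\mathcal V$.*

*Proof.* A standard Gaussian matrix with $n-1$ rows and at most $S$ columns has all singular values within $\sqrt S+x$ of $\sqrt{n-1}$, except with probability at most $2e^{-x^2/2}$ (17). Take $x^2=8S\log p$ and a union bound over at most $p^{3S}$ spans. Then rescale the map, and identify $\mathbb R^{n-1}$ with the centered subspace. ∎

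We turn each $\boldsymbol z\in\mathcal V$ into the column $\sqrt n\,\Phi\boldsymbol z/\|\Phi\boldsymbol z\|$. This has three consequences.

- Sparse eigenvalue bounds $[\ell,u]$ become $[\ell/(1+\gamma),(1+\gamma)u]$.
- If $\boldsymbol f=\sum_ja_j\boldsymbol z_j$, then $\sqrt n\,\Phi\boldsymbol f$ is a combination of the corresponding columns. Each coefficient is $a_j$ times a number in $[1,\sqrt2]$.
- Since $\mathcal V$ and $\Phi$ are fixed, a memory state can be described by $Cm\log p$ bits.

### B. Proof of Theorem 1

We reduce from set disjointness, following the method of Alon et al. (18). Hidden linear dependencies among predictors also underlie the conditional lower bounds of ref. 13.

We use this theorem of Gronemeier (19) and Jayram (20). Suppose $s$ players hold sets $B_1,\ldots,B_s\subseteq\{1,\ldots,N\}$. The sets are either pairwise disjoint, or they have one common element and are otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ uses at least $cN/s$ bits in the worst case.

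*The instances.* Take $N=p-s$ and a value of $\rho$ that witnesses condition 3. Since $\ell(\rho)>0$, we have $0<\rho<1$.

For each $i\le N$, choose unit vectors $\boldsymbol g_{i,1},\ldots,\boldsymbol g_{i,s}$ with pairwise inner products $-1/(s-1)$. Place these families in mutually orthogonal subspaces, all orthogonal to $\boldsymbol e_0$. Add $p$ orthonormal filler vectors orthogonal to everything else. Apply Eq. 2 to all these vectors to obtain $\mathcal V$, and then apply Lemma A2.

Player $a$ contributes the columns corresponding to $\boldsymbol z_{i,a}$ for $i\in B_a$. We call $i$ the label of such a column. The contributions are placed in player order. They total at most $N+s-1<p$, and the last player adds fillers to reach $p$. The response is

$$\boldsymbol y=bs\sqrt{\rho n}\,\Phi\boldsymbol e_0+\boldsymbol\epsilon.$$

It does not depend on the sets. The errors and the algorithm's seed are drawn with public randomness.

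If the sets share an element $i$, the design before embedding is a hidden-block design, and $\sum_a\boldsymbol z_{i,a}=s\sqrt\rho\,\boldsymbol e_0$. By Lemmas A1 and A2, condition 2 holds. Eq. 1 holds with $\mathcal A^*$ equal to the columns labeled $i$ and with coefficients in $[b,2b]$. These instances form the required family.

*The protocol.* The players simulate the algorithm. After processing its columns, each player posts the memory state and the current position. At the end, the output is posted, and the owners of the output columns post their labels. Each player then states which of these labels it holds. They answer "intersecting" if all players hold one of the labels.

This answer is never given for disjoint sets. For intersecting sets, it is given with probability at least $2/3$. The protocol uses at most $CsTm\log p$ bits, so $CsTm\log p\ge cN/s$. Since $N\ge p/2$, the theorem follows. ∎

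### C. Proof of Theorem 2

We combine the chain quadratics of first-order lower bounds (24) with the pointer-chasing argument of refs. 21 and 22. To preserve the SRC, our pointers are permutations.

*The instances.* Put $q=d^{-1/2}$ and $N=\lfloor p/s\rfloor\ge4$. Let $\pi_1,\ldots,\pi_{h-1}$ be permutations of $\{1,\ldots,N\}$. Set $v_1=1$ and $v_{i+1}=\pi_i(v_i)$. For orthonormal vectors $\boldsymbol e_{i,v}$, define

$$\boldsymbol w_{i,v}=\frac{\boldsymbol e_{i,v}-q\boldsymbol e_{i+1,\pi_i(v)}}{\sqrt{1+q^2}}\quad(i<h),\qquad \boldsymbol w_{h,v}=\boldsymbol e_{h,v}.$$

Each of these unit vectors has nonzero inner product with at most two others, of magnitude at most $q$. Their Gram matrix therefore has eigenvalues in $[1-2q,1+2q]$. By telescoping,

$$\boldsymbol e_{1,1}=\sqrt{1+q^2}\sum_{i<h}q^{i-1}\boldsymbol w_{i,v_i}+q^{h-1}\boldsymbol w_{h,v_h}. \tag{4}$$

Replace $\boldsymbol w_{i,v}$ by $n_i=d^{h-i}$ vectors $\boldsymbol w_{i,v}/\sqrt{n_i}+\boldsymbol a_{i,v,j}$. For each $(i,v)$, the vectors $\boldsymbol a_{i,v,j}$ lie in a new orthogonal subspace and have Gram matrix $\boldsymbol I-\boldsymbol 1\boldsymbol 1^\top/n_i$. The replacements are orthonormal and sum to $\sqrt{n_i}\,\boldsymbol w_{i,v}$. The operation only adds eigenvalues equal to one.

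Since $q^{i-1}/\sqrt{n_i}=q^{h-1}$, Eq. 4 expresses $q^{1-h}\boldsymbol e_{1,1}$ using $s$ of these vectors, with coefficients $1$ or $\sqrt{1+q^2}$.

Add $p-Ns$ orthogonal fillers. Over all choices of permutations, at most $p^3$ vectors occur. Apply Lemma A2 with $\gamma=q/2$, and take the signal $bq^{1-h}\sqrt n\,\Phi\boldsymbol e_{1,1}$. The sparse eigenvalues lie in $[1-3q,1+3q]$, and the coefficients lie in $[b,2b]$.

Order the columns with the fillers first, followed by layers $h,h-1,\ldots,1$, each sorted by $v$. The response does not depend on the permutations. Layer $i<h$ depends only on $\pi_i$, and the support determines $v_h$.

*An entropy inequality.* Carlen et al. (23) prove that, for a uniform permutation $\pi$ and nonnegative functions $f_v$,

$$E\prod_vf_v(\pi(v))\le\prod_v\Big(\frac1N\sum_wf_v(w)^2\Big)^{1/2}.$$

Let $Q$ be any law on permutations, and let $Q_v$ be the law of $\pi(v)$ under $Q$. Take $f_v=\sqrt{NQ_v}$, so that the right side equals one. The variational formula for relative entropy gives

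$$\sum_v\mathrm{KL}(Q_v\,\|\,\text{uniform})\le2\,\mathrm{KL}(Q\,\|\,\text{uniform}). \tag{5}$$

*The round bound.* Suppose $T\le h-2$. By adding idle rounds, assume $T=h-2$. Draw the permutations independently and uniformly. Fix the errors and the seed so that the success probability is still at least $2/3$.

Let $Z_0=v_1$. Form $Z_j$ by appending to $Z_{j-1}$ the memory states after each layer in round $j$, followed by $v_{j+1}$. Each appended item is a function of earlier items and at most one permutation. Hence the permutations remain independent given any initial part of this record. The entropy of the whole record is at most $H=Ch^2m\log p$.

Let $\Delta_j$ be the expected total variation distance between the law of $v_{j+2}$ given $Z_j$ and the uniform law. Then $\Delta_0=0$.

For $1\le j\le h-2$, let $Z'$ be the record just after layer $j+1$ in round $j$. Conditional independence gives two facts.

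- Given $Z_{j-1}$, the record $Z'$ depends only on $\pi_{j+1},\ldots,\pi_{h-1}$. So $v_{j+1}=\pi_j(v_j)$ has the same conditional law given $Z'$ as given $Z_{j-1}$.
- Given $Z'$, the rest of $Z_j$ depends only on $\pi_1,\ldots,\pi_j$. So $\pi_{j+1}$ has the same conditional law given $Z_j$ as given $Z'$.

Let $\tau(v)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{j+1}(v)$ given $Z'$. The two facts imply

$$\Delta_j=E\tau(v_{j+1})\le\Delta_{j-1}+E\frac1N\sum_v\tau(v)\le\Delta_{j-1}+\sqrt{H/N}.$$

The last step uses the inequalities of Pinsker and Jensen, Eq. 5, and the mutual information bound $I(\pi_{j+1};Z')\le H$.

The output is a function of $Z_{h-2}$. It therefore identifies $v_h$ with probability at most $1/N+h\sqrt{H/N}$. For a small enough constant $c$ in the bound on $m$, this is less than $2/3$, a contradiction. ∎

### D. Proofs of Lemma 1 and Theorem 3

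The next lemma shows that if a diffuse average of false columns imitates a combination of true columns, then the eigenvalue bounds nearly admit a hidden-block design. The proof uses Maurey's sampling idea and is related to the convex decomposition in ref. 6. Because the average is diffuse, a sample of size $S$ constrains the upper eigenvalue, while a sample of size $S-s$ constrains the lower one.

**Lemma A3.** *Assume condition 2, and let $\eta=\gamma\sqrt{c_-}/3$. Let $\boldsymbol\zeta$ be a random signed coordinate vector of $\mathbb R^p$. Suppose its index lies outside $\mathcal A^*$ and takes each value with probability at most $\eta/S$. Put $\boldsymbol\mu=E\boldsymbol U\boldsymbol\zeta$. If some $\boldsymbol\theta$ supported on $\mathcal A^*$ satisfies*

$$s\|\boldsymbol\theta\|^2\ge1-\eta,\qquad\|\boldsymbol\mu-\boldsymbol U\boldsymbol\theta\|\le\eta\|\boldsymbol\theta\|,$$

*then condition 4 fails.*

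*Proof.* Set $\rho=\|\boldsymbol\mu\|^2\in[0,1]$. Normalization gives $c_-\le1$, so $\eta\le\gamma/3$. Hence

$$(1-\eta)(\sqrt x-\eta)^2\ge(1-\gamma/3)^3x\ge(1-\gamma)x\qquad\text{for }x\ge c_-. \tag{6}$$

Let $\boldsymbol\xi_N$ be the sum of $N$ independent copies of $\boldsymbol\zeta$. It has at most $N$ nonzero entries. Since $\|E\boldsymbol\zeta\|^2\le\eta/S$, for $N\le S$ we have

$$E\|\boldsymbol U\boldsymbol\xi_N\|^2=N+N(N-1)\rho,\qquad N\le E\|\boldsymbol\xi_N\|^2\le(1+\eta)N.$$

*Upper eigenvalue.* Applying the SRC to $\boldsymbol\xi_S$ gives $1+(S-1)\rho\le(1+\gamma)c_+$.

Next, let $x=\|\boldsymbol U\boldsymbol\theta\|^2/\|\boldsymbol\theta\|^2\in[c_-,c_+]$. Then $\sqrt\rho\ge(\sqrt x-\eta)\|\boldsymbol\theta\|$, so Eq. 6 gives $s\rho\ge(1-\gamma)x$. The Gram matrix on $\mathcal A^*$ has trace $s$, so $s\le x+(s-1)c_+$. Therefore

$$s(1-\rho)\le(s-1)c_++\gamma x\le(s-1)(1+\gamma)c_+.$$

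Together, these bounds give $u(\rho)\le(1+\gamma)c_+$.

*Lower eigenvalue.* Let $N=S-s$. For real $a,b$, put $W^2=a^2s\|\boldsymbol\theta\|^2+b^2$. The vector $a\sqrt s\,\boldsymbol\theta+b\boldsymbol\xi_N/\sqrt N$ has at most $S$ nonzero entries. Its two parts have disjoint supports, so its expected squared norm is at least $W^2$.

Replacing $\boldsymbol U\boldsymbol\theta$ by $\boldsymbol\mu$ changes its image by at most $\eta W$. The SRC and the triangle inequality in $L^2$ give

$$E\big\|a\sqrt s\,\boldsymbol\mu+b\boldsymbol U\boldsymbol\xi_N/\sqrt N\big\|^2\ge(\sqrt{c_-}-\eta)^2W^2\ge(1-\gamma)c_-(a^2+b^2).$$

The left side equals $Q_s(a,b)$ from Lemma A1. Thus $\ell(\rho)\ge(1-\gamma)c_-$, and condition 4 fails. ∎

*Proof of Lemma 1.* Write $\bar{\boldsymbol y}=\boldsymbol U\boldsymbol\beta^o+\boldsymbol e$, where $\boldsymbol\beta^o$ is the least-squares fit on $\mathcal A^*$. The residual $\boldsymbol e$ is orthogonal to the true columns. Put

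$$\omega=\max_j|\boldsymbol x_j^\top\boldsymbol e|,\qquad\beta_{\min}=\min_{j\in\mathcal A^*}|\beta_j^o|.$$

Each of $\boldsymbol x_j^\top\boldsymbol e$ and $\sqrt{c_-}(\beta_j^o-\beta_j^*)$ has the form $\boldsymbol a^\top\boldsymbol\epsilon/\sqrt n$ for a fixed $\boldsymbol a$ with $\|\boldsymbol a\|\le1$. By condition 1 and a union bound, all of them have magnitude at most $C\sigma\sqrt{\log p/n}$ with probability at least $1-1/p$. On this event, condition 5 gives

$$\beta_{\min}>0,\qquad\omega\le\eta^2\beta_{\min}/4. \tag{7}$$

The rest of the proof is deterministic.

*Global optimality.* Let $\boldsymbol\beta$ be supported on a set of size $s$ whose false variables form a set $\mathcal F$ of size $\nu\ge1$. The set then misses $\nu$ true variables. Since $S\ge2s$,

$$\begin{aligned}\|\bar{\boldsymbol y}-\boldsymbol U\boldsymbol\beta\|^2-\|\boldsymbol e\|^2&\ge c_-(\nu\beta_{\min}^2+\|\boldsymbol\beta_{\mathcal F}\|^2)-2\omega\sqrt\nu\,\|\boldsymbol\beta_{\mathcal F}\|\\&\ge\nu(c_-\beta_{\min}^2-\omega^2/c_-).\end{aligned}$$

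This is positive by Eq. 7, so $\mathcal A^*$ is the unique best subset.

*Choice of $L$.* Assume $p\ge k+s$, since otherwise the remaining claim is immediate. Fix $\mathcal A\subsetneq\mathcal A^*$. Put $\mathcal M=\mathcal A^*\setminus\mathcal A$, $\nu=|\mathcal M|$, $B=\|\boldsymbol\beta^o_{\mathcal M}\|$, and $\boldsymbol f=\boldsymbol P\boldsymbol U_{\mathcal M}\boldsymbol\beta^o_{\mathcal M}$. Then $\boldsymbol P\bar{\boldsymbol y}=\boldsymbol f+\boldsymbol e$ and $c_-B^2\le\|\boldsymbol f\|^2\le c_+B^2$. Moreover,

$$c_-B^2\le\sum_{j\in\mathcal M}\beta_j^o\,\boldsymbol x_j^\top\boldsymbol P\bar{\boldsymbol y}\le\sqrt\nu Bg,\qquad g\le\sqrt{c_+}B+\omega\le2\sqrt{c_+}B.$$

Thus $\sqrt\nu B\in[g/(2\sqrt{c_+}),\,sg/c_-]$, and the grid contains an $L$ with

$$\sqrt\nu B\le L\le\sqrt\nu B/\sqrt{1-\eta}.$$

*Progress.* Suppose that, for this $L$, no $\mathcal J_i$ meets $\mathcal M$. Since $\boldsymbol P\boldsymbol r_i=\boldsymbol r_i$ and $L\ge\|\boldsymbol\beta^o_{\mathcal M}\|_1$, the choice of $\mathcal J_i$ gives

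$$\boldsymbol f^\top\boldsymbol r_i\le L\max_{j\in\mathcal M}|\boldsymbol x_j^\top\boldsymbol r_i|\le L\boldsymbol\mu_i^\top\boldsymbol r_i.$$

So $\boldsymbol d_i=\boldsymbol f-L\boldsymbol P\boldsymbol\mu_i$ satisfies $\boldsymbol d_i^\top\boldsymbol r_i\le0$. Also $\boldsymbol r_i=\sum_{j<i}\boldsymbol d_j+(i-1)\boldsymbol e$ and $|\boldsymbol d_i^\top\boldsymbol e|\le L\omega$. Hence

$$\boldsymbol d_i^\top\sum_{j<i}\boldsymbol d_j\le(i-1)L\omega.$$

The vector $\boldsymbol\mu_i$ is the average of the signed means of all $S$-element subsets of $\mathcal J_i$. Thus $\|\boldsymbol\mu_i\|^2\le c_+/S$, and $\|\boldsymbol d_i\|^2\le4c_+L^2/\nu$.

Put $\boldsymbol\mu=R^{-1}\sum_i\boldsymbol\mu_i$. Expanding $\|\sum_i\boldsymbol d_i\|^2$ and dividing by $R^2L^2$ yields

$$\|\boldsymbol f/L-\boldsymbol P\boldsymbol\mu\|^2\le\frac{4c_+}{\nu R}+\frac\omega L\le\frac{\eta^2}{2\nu}. \tag{8}$$

The last step uses Eq. 7 and $L\ge\nu\beta_{\min}$.

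Choose $\boldsymbol\theta$ supported on $\mathcal A^*$ with $\boldsymbol U\boldsymbol\theta=\boldsymbol f/L+(\boldsymbol I-\boldsymbol P)\boldsymbol\mu$. Then $\boldsymbol\theta_{\mathcal M}=\boldsymbol\beta^o_{\mathcal M}/L$, so $\|\boldsymbol\theta\|^2\ge(1-\eta)/\nu$. This gives $s\|\boldsymbol\theta\|^2\ge1-\eta$. Since $\eta\le1/3$, Eq. 8 also gives $\|\boldsymbol\mu-\boldsymbol U\boldsymbol\theta\|\le\eta\|\boldsymbol\theta\|$.

Finally, $\boldsymbol\mu$ is the mean of the signed column obtained by choosing $i$ uniformly and then $j\in\mathcal J_i$ uniformly. This index lies outside $\mathcal A^*$ and takes each value with probability at most $1/k\le\eta/S$. Lemma A3 now contradicts condition 4. ∎

*Proof of Theorem 3.* By Lemma 1 and induction on depth, the tree contains $\mathcal A^*$, and the final comparison selects it.

Each node has at most $D=(I+1)Rk\le KS\log s$ children. One call to Algorithm 1 takes $R+1$ rounds, with all values of $L$ handled together. It stores at most $D+1$ new columns: the lists $\mathcal J_i$ and a column attaining $g$.

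Breadth-first search takes $s(R+1)$ rounds and stores $O(D^s)$ columns. Depth-first search takes $O(RD^{s-1})$ rounds and stores $O(sD)$ columns.

There are $O(D^{s-1})$ internal nodes, each costing $O((I+1)Rnp+ns^2)$ operations. There are at most $D^s$ final fits, each costing $O(ns^2)$. Enlarging $K$ gives the stated bounds. If $p<k+s$, the whole design is stored in one round, and the same bounds hold. ∎

### E. Proof of Corollary 1

*Part 1.* Since $\lambda=S\rho+(1-\rho)$, we have $4s\rho(1-\rho)\le\lambda^2/t$. Therefore

$$\frac{\ell(\rho)}{u(\rho)}\le\frac{\ell(\rho)}\lambda\le\frac{1-\sqrt{1-1/t}}2=\frac1{\kappa^*}.$$

At $\rho=1/(S+1)$, we have $\lambda=2(1-\rho)=u(\rho)$, and both inequalities are equalities. Both claims follow.

*Part 2.* For $s\ge2$, we have $0.74\le\delta^*\le0.75$. Put $x=1-\delta^*$ and $\rho^*=\delta^*/(2s-1)$. Since $x<\lambda/2$, the difference $\ell(\rho)-x$ has the same sign as

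$$F(\rho)=x^2-\{1+(2s-1)\rho\}x+s\rho(1-\rho).$$

Substitution gives $F(\rho^*)=0$. On $[0,\rho^*]$,

$$F'(\rho)=s-(2s-1)x-2s\rho\ge s-0.26(2s-1)-1>0.$$

If $\delta<\delta^*$ and $u(\rho)\le1+\delta$, then $\rho<\rho^*$. Hence $\ell(\rho)<x<1-\delta$, and the pair lies outside $\mathcal H$.

At $\rho^*$, we have $\ell=1-\delta^*$ and $\lambda=1+\delta^*$. Also $s\rho^*=Q_s(1,0)\ge1-\delta^*$, which gives $s(1-\rho^*)/(s-1)\le1+\delta^*$. Thus $u(\rho^*)=1+\delta^*$, and every $\delta>\delta^*$ satisfies condition 3 for some $\gamma$. ∎
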